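# Minimax trimming of covariance matrices in the Loewner order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample consists of $n$ positive definite $p\times p$ matrices, $p\ge2$, of which $m$ may be outliers. We ask by what factor a trimmed average can exceed, in some direction, the average of the clean matrices, when nothing is assumed about these. For the two minimum information loss estimators of Lind, Wiens and Yohai the factor is unbounded, even with one outlier. For $n>pm$, the smallest worst-case factor among all weighted averages is exactly $(n-m)/(n-pm)$, and a semidefinite program attains it. An average of $h$ members can have a bounded factor if and only if $n-h\ge pm$. We also show that every finite family of positive semidefinite matrices contains fewer than $p(m+3/2)$ members whose sum dominates the sum of any $m$ members. This count is optimal up to a term linear in $p$, and discarding these members gives a nearly minimax subsample average.

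*Keywords:* Breakdown; Cross-spectrum matrix; Exchange algorithm; Loewner order; Minimax bias; Trimming; Volumetric spanner

## 1. Introduction and Summary

An estimated cross-spectrum matrix $\hat\Sigma$ is used largely through its quadratic form. In multichannel electroencephalogram (EEG) work, the power at a sensor, in a re-referenced channel or in a surface Laplacian is $a^*\hat\Sigma a$ for a suitable vector $a$. If some recordings contain artefacts, one would like to know that the estimate does not report, in any such channel, much more power than the clean recordings contain.

Lind et al. (2013) proposed two robust estimators for samples of such matrices: the Trimmed Minimum Information Loss (TMIL) and the Minimum Information Loss Determinant (MILD) estimates. Both average $h$ of the $n$ matrices, and both can have asymptotic breakdown point $1/2$. For $p=1$, MILD averages the $h$ smallest observations. It therefore never exceeds the clean average if one observation is trimmed for each outlier, whatever the clean data may be. For $p\ge2$ the breakdown theorems give no such guarantee, because their bounds depend on the clean sample. We ask whether a guarantee of this kind is possible for matrices, and how much trimming it requires.

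Write $A\preceq B$ if $B-A$ is positive semidefinite. The retained matrices have a smaller sum than the clean ones exactly when the discarded matrices have a larger sum than the outliers. Since the outliers are unknown, the discarded sum must dominate the sum of *any* $m$ members. For diagonal matrices one can discard the $m$ largest in each coordinate, at most $pm$ in all. We show that almost the same count suffices for matrices which do not commute, although infinitely many directions must then be controlled. For $p\ge 2$ our results are as follows.

1. With fractional trimming, a total weight of $pm$ suffices. For $n>pm$ the resulting estimate is at most $(n-m)/(n-pm)$ times the clean average, and no weighted average has a smaller worst-case factor (Theorems 1 and 2).
2. If whole matrices are discarded, then $pm+\lceil3p/2\rceil-1$ suffice. For every $p$ there are infinitely many $m$ for which at least $pm+p-1$ may be needed (Theorem 4 and Proposition 2). We do not close the gap between these two numbers.
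3. For TMIL and MILD the factor is unbounded. It can be exponential in $p$ even if all clean matrices lie between $I$ and $6I$ (Section 2).

The closest earlier results concern $m=1$ and matrices of rank one. A dominating set is then a volumetric spanner in the sense of Hazan and Karnin (2016). Local maximization of the determinant yields one with $2p-1$ members; see Mikhalev and Oseledets (2018, Theorem 4.2) and Bhaskara et al. (2023, Lemma 3.4). Removing $m$ spanners in succession, as in the peeling method of Agarwal et al. (2008), handles $m$ outliers at the cost of $(2p-1)m$ matrices. Our count holds for all ranks, is smaller than this whenever $m\ge3$, and has the best possible coefficient of $m$. That coefficient determines both the tolerable contamination and the minimax factor. We retain the idea of an exchange search, but apply it to a different criterion.

The proofs use the estimating equation of Tyler (1987), which also appears as the radial isotropic position of Forster (2002). The fraction $1/p$ is familiar as a limit on the breakdown point of M-estimators (Maronna, 1976); here it limits every weighted average.

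Other related guarantees need further information about the data. Adrover (1998) finds the minimax bias M-estimator at elliptical models. Oliveira and Rico (2024) and Oliveira et al. (2026) obtain optimal rates under moment conditions. The amount removed by the method of Dunagan and Vempala (2004) depends on the bit length of the data, and Prabhu et al. (2026) filter corrupted entries from a summary designed in advance. Without such information, an estimate in the convex hull of the clean points of $\mathbb R^d$ can be guaranteed only if $n>(d+1)m$ (see Vaidya and Garg, 2013). For Hermitian matrices $d=p^2$.

Section 2 defines the criterion and gives lower bounds. Sections 3 and 4 present the two estimators, and Section 5 relates them to the EEG study of Lind et al. Proofs are collected in the Appendix.

## 2. The inflation factor

Throughout, $p\ge2$ and $1\le m<n$. Unless stated otherwise, $S_1,\dots,S_n$ are positive definite Hermitian $p\times p$ matrices. All arguments apply equally to real symmetric matrices. We write $|\cdot|$ for the determinant, $ch_{\min}$ and $ch_{\max}$ for the extreme eigenvalues, and $\#A$ for the size of an index set $A$. Put
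$$T_A=\sum_{j\in A}S_j,\qquad \bar S_A=T_A/\#A .$$
The clean matrices are indexed by an unknown set $G$ with $\#G=n-m$.

An estimator is a *weighted average* if its value is always a convex combination of the $S_j$. It is an *$h$-subsample average* if its value is always $\bar S_H$ for some $H$ with $\#H=h$. The weights, or the set $H$, may depend on the sample in any way.

**Definition 1.** The *inflation factor* of an estimator $\hat\Sigma$ is
$$K_m(\hat\Sigma)=\sup\ ch_{\max}\big(\bar S_G^{-1}\hat\Sigma\big),$$
where the supremum is over all samples of size $n$ and all $G$ with $\#G=n-m$.

Thus $K_m$ is the least $K$ for which $\hat\Sigma\preceq K\bar S_G$ can be guaranteed.

The MILD and TMIL estimates are the $h$-subsample averages which minimize, respectively,
$$|\bar S_H|\qquad\text{and}\qquad \bar\Delta_H=\log|\bar S_H|-\frac1h\sum_{j\in H}\log|S_j| .$$

**Proposition 1.** *For $2\le h\le n$ and $1\le m<n$, we have $K_m(\hat\Sigma_{TMIL})=K_m(\hat\Sigma_{MILD})=\infty$.*

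The proof uses a very heterogeneous clean sample. In high dimensions a fairly homogeneous one already produces a large factor.

**Example.** Let $p=3q$, $n=10$, $h=5$ and $m=1$, and divide the coordinates into three consecutive blocks of size $q$. Let $D_l$ be diagonal, with entries 6 on block $l$ and 1 elsewhere. The clean sample consists of three copies of each $D_l$, so that $\bar S_G=(8/3)I$. The outlier is $D_1$ with its first entry multiplied by $\tau=1.2^q$.

A clean subsample with $k_l$ copies of $D_l$ has $|\bar S_H|=\prod_l(1+k_l)^q\ge12^q$. The outlier, three copies of $D_1$ and one of $D_2$ give $|\bar S_H|<\tau10^q=12^q$. Hence MILD retains the outlier. So does TMIL, because the clean matrices have equal determinants and that of the outlier is larger. Both estimates overstate the power in the first channel by a factor of at least $0.45\times1.2^{p/3}$. For the estimate of Section 3, Theorem 3(ii) bounds the factor by $4/3$ in every direction.

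The next result shows what can be hoped for in general.

**Theorem 1.**

(i) *Every weighted average has $K_m\ge(n-m)/(n-pm)$ if $n>pm$, and has $K_m=\infty$ if $n\le pm$.*

(ii) *For $1\le h\le n$, an $h$-subsample average with finite $K_m$ exists if and only if $n-h\ge pm$.*

## 3. The LT estimate

Suppose that a fraction $u_j\in[0,1]$ of $S_j$ is discarded. We require that
$$T_B\preceq\sum_{j=1}^nu_jS_j\qquad\text{for all }B\text{ with }\#B=m. \tag{1}$$
Taking $B$ to be the complement of $G$ then gives
$$\sum_{j=1}^n(1-u_j)S_j\preceq T_G. \tag{2}$$

The sum of the $m$ largest of the numbers $s_j$ equals $\min_M\{mM+\sum_j(s_j-M)_+\}$; see Rockafellar and Uryasev (2000). This suggests replacing the $\binom nm$ conditions (1) by the requirement that there be matrices $M,Z_1,\dots,Z_n\succeq0$ with
$$S_j\preceq M+Z_j\quad(j=1,\dots,n),\qquad mM+\sum_{j=1}^nZ_j\preceq\sum_{j=1}^nu_jS_j. \tag{3}$$
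Summing the first inequality over $j\in B$ shows that (3) implies (1).

**Definition 2.** Let $U$ be the minimum of $\sum_ju_j$ over $u\in[0,1]^n$ and $M,Z_j\succeq0$ satisfying (3). Among the minimizing vectors $u$, take the one of least Euclidean norm. The *Loewner Trimmed* (LT) estimate is
$$\hat\Sigma_{LT}=\frac1{n-U}\sum_{j=1}^n(1-u_j)S_j .$$

The feasible set is convex and compact. If $\alpha=\min_jch_{\min}(S_j)$, then $M=\alpha I$ and $Z_j=S_j-\alpha I$ are feasible with all $u_j$ slightly below 1. Hence $U<n$, and the estimate is well defined.

**Theorem 2.** *If $n>pm$, then $U\le pm$ for every sample. Consequently*
$$K_m(\hat\Sigma_{LT})=\frac{n-m}{n-pm},$$
*and $\hat\Sigma_{LT}$ has the smallest inflation factor of all weighted averages.*

With $\varepsilon=m/n$, the minimax factor is $(1-\varepsilon)/(1-p\varepsilon)$.

### 3.1. Computing the LT estimate

The minimization in Definition 2 is a semidefinite program, so that no starting sets are needed. The weights are unchanged if each $S_j$ is replaced by $AS_jA^*$ with $A$ non-singular, and the estimate is therefore affine equivariant. By (2), the computed value of $U$ also supplies a bound for the sample at hand:
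$$\hat\Sigma_{LT}\preceq\frac{n-m}{n-U}\,\bar S_G\qquad\text{for every }G\text{ with }\#G=n-m. \tag{4}$$
This holds whether or not $n>pm$.

### 3.2. Bias properties

We next bound the estimate from below, and show that it trims much less than $pm$ when the clean matrices resemble one another. Let $Q_k(a)$ be the sum of the $k$ smallest of the clean powers $a^*S_ja$, $j\in G$. Put
$$\kappa=\max_{j\in G}ch_{\max}\big(\bar S_G^{-1}S_j\big).$$

**Theorem 3.**

(i) *Let $k=n-(p+1)m\ge0$. Then for every sample, every $G$ and every vector $a$,*
$$Q_k(a)\le(n-U)\,a^*\hat\Sigma_{LT}\,a\le Q_{n-m}(a).$$
*There is no positive semidefinite statistic $V$, and finite constant $K$, for which $Q_{k+1}(a)\le a^*Va\le KQ_{n-m}(a)$ holds in the same generality.*

(ii) *For any $p$ and $n$, if $(1+\kappa)\varepsilon<1$ then $U\le(1+\kappa)m$ and*
$$\big[1-(1+\kappa+\kappa^2)\varepsilon\big]\bar S_G\preceq\hat\Sigma_{LT}\preceq\frac{1-\varepsilon}{1-(1+\kappa)\varepsilon}\,\bar S_G .$$

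The optimality in (i) holds among all statistics, not just weighted averages. The bounds in (ii) do not involve the dimension, and $\kappa$ need not be known in order to compute the estimate.

## 4. The MDD estimate

We now seek an unweighted subsample average, as in Lind et al. (2013). Call an index set $R$ *dominating* if
$$T_B\preceq T_R\qquad\text{for all }B\text{ with }\#B=m. \tag{5}$$
As at (2), every $H$ disjoint from a dominating set satisfies $T_H\preceq T_G$.

MILD makes the determinant of the retained sum small. We instead make that of the discarded sum large. The discarded set may itself contain outliers, so its determinant should stay large when some members are downweighted. Put
$$\mu=m+\tfrac12,\qquad r=pm+\lceil3p/2\rceil-1,\qquad\eta=\frac1{12\mu^3},$$
and for $\#A\ge r$ define
$$\Psi(A)=\min_{0<c_j\le1}\Big\{\log\Big|\sum_{j\in A}c_jS_j\Big|-\frac1\mu\sum_{j\in A}\log c_j\Big\}. \tag{6}$$
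It is shown in the Appendix that the minimum is attained. The transformation $S_j\mapsto CS_jC^*$, with $C$ non-singular, adds the same constant to every $\Psi(A)$.

**Definition 3.** Let $n>r$, and let $R$ maximize $\Psi$ among sets of size $r$, with ties broken by a fixed ordering of these sets. The *Maximum Discarded Determinant* (MDD) estimate $\hat\Sigma_{MDD}$ is the average of the $n-r$ matrices outside $R$.

An *exchange* replaces one member of $R$ by one non-member. Approximate optimality under exchanges is all that we need.

**Theorem 4.** *Let $n>r$ and $\#R=r$. If no exchange increases $\Psi(R)$ by $\eta$ or more, then $R$ is dominating. In particular,*
$$\frac{n-m}{n-pm}\le K_m(\hat\Sigma_{MDD})\le\frac{n-m}{n-r}.$$

Since $r<p(m+3/2)$, the restriction to whole matrices costs less than an allowance for two further outliers. Theorems 2 and 4 have the following consequence, in which singular members are permitted.

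**Corollary 1.** *Let $S_1,\dots,S_n$ be positive semidefinite. If $n\ge pm$, then (1) holds for some $u\in[0,1]^n$ with $\sum_ju_j=pm$. If $n\ge r$, there is a dominating set of size $r$.*

The term linear in $p$ cannot be removed from $r$.

**Proposition 2.** *Let $t$ be the remainder of $m$ on division by $p+1$, and let $n\ge(p+1)m$. There is a positive definite sample in which every dominating set has at least $pm+\min(t,p-1)$ members.*

### 4.1. Computing a dominating set

**Algorithm 1.** Evaluate $\Psi$ with error at most $\eta/8$ throughout.

*Initialization.* Choose any set $R$ of size $r$.

*Iterative step.* If some exchange increases the computed value of $\Psi$ by at least $\eta/2$, make it and repeat. Otherwise stop, and return the average of the matrices outside $R$.

By the Cauchy–Binet formula, $|\sum_jc_jS_j|$ is a polynomial in the $c_j$ with non-negative coefficients. Its logarithm is therefore convex in the variables $\log c_j$, and each evaluation of $\Psi$ is a smooth convex minimization. One step requires at most $r(n-r)$ new evaluations.

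**Proposition 3.** *Let $n>r$, and suppose that $\Sigma\preceq S_j\preceq\chi\Sigma$ for all $j$ and some positive definite $\Sigma$. From any starting set, Algorithm 1 stops after at most $48p\mu^3\log\chi$ exchanges, at a dominating set.*

The algorithm need not find the global maximum of $\Psi$, but its output satisfies the same bounds on $K_m$ as $\hat\Sigma_{MDD}$.

### 4.2. Breakdown properties

Further trimming preserves the inequality $T_H\preceq T_G$. A finite inflation factor can therefore be combined with a high breakdown point, the latter being defined as in Lind et al. (2013, Definition 2).

**Theorem 5.** *Let $n>r$. Discard a dominating set of size $r$, and apply MILD to the remaining matrices with $h=\lceil(n-r)/2\rceil$. The resulting estimator has $K_m\le2(n-m)/(n-r)$. Its finite sample breakdown point at every positive definite sample is at least $(n-r)/(2n)$.*

If $pm=o(n)$, this lower bound tends to $1/2$ and the bound on $K_m$ tends to 2.

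## 5. The EEG study revisited

The case study of Lind et al. has $n=68$ and $p=43$. By Theorem 1, no rule which averages a fixed number $h\ge n/2$ of such matrices has a finite inflation factor, even against one outlier. In their simulations $n=100$, $p=30$ and $h=50$, and a finite factor is possible only for $m=1$. These are worst-case statements and do not imply that their estimates were inflated. We have not reanalysed the data or carried out simulations.

At such sample sizes the relevant results are (4) and Theorem 3(ii). For instance, suppose that no clean matrix exceeds three times the clean average and that there are six outliers among the 68 recordings. Then $U\le24$, and the LT estimate overstates the power in any combination of channels by a factor of at most $62/44<1.41$. If that homogeneity assumption fails, (4) remains valid with the value of $U$ actually obtained.

## Appendix. Derivations

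Let $e_1,\dots,e_p$ be the coordinate vectors and $E_l=e_le_l^*$. As before, $\alpha=\min_jch_{\min}(S_j)>0$. For positive definite $M$ put $d_j(M)=\operatorname{tr}(M^{-1}S_j)$. Then
$$S_j\preceq d_j(M)\,M,\qquad d_j(M)\ge\alpha/ch_{\min}(M). \tag{A.1}$$

**Proof of Proposition 1.** Fix $\tau>1$. Let $H^\circ$ index $h-1$ copies of $I$ and the outlier $\operatorname{diag}(\tau,1,\dots,1)$. Let the other members be $\operatorname{diag}(1,s^l,1,\dots,1)$, for $l=1,\dots,n-h$, where $s>1$. Then $|\bar S_{H^\circ}|\le\tau$ and $\bar\Delta_{H^\circ}\le\log\tau$.

For any other $H$ of size $h$, let $l\ge1$ be the largest exponent occurring in it. Then $|\bar S_H|\ge s/h$. Each coordinate makes a non-negative contribution to $\bar\Delta_H$, and the second contributes at least
$$\log\frac{s^l}h-\frac{l+(h-1)(l-1)}h\log s=\frac{h-1}h\log s-\log h .$$
For large $s$ both estimators therefore select $H^\circ$. Their first diagonal entry exceeds $\tau/h$, while that of $\bar S_G$ is 1 for any $G$ omitting the outlier. Since $\tau$ is arbitrary, the result follows. □

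**Proof of Theorem 1.** (i) Let $n>pm$. Take $m$ copies of each $E_l$ and $n-pm$ copies of $I/p$, and add $\delta I$ to all members. Every weighted average has trace $1+p\delta$, so some diagonal entry, say the $l$th, is at least $1/p+\delta$. If $G$ omits the copies of $E_l+\delta I$, the corresponding entry of $\bar S_G$ is
$$\frac{n-pm}{p(n-m)}+\delta .$$
Now let $\delta\to0$. If $n\le pm$, form the whole sample from at most $m$ copies of each $E_l+\delta I$. The same argument gives the ratio $(1/p+\delta)/\delta$.

(ii) By (i) we may assume that $n>pm$. Consider the sample consisting of
$$m\text{ copies of each }E_l+\delta I,\quad\text{and}\quad n-pm\text{ copies of }\delta I. \tag{A.2}$$
If $h>n-pm$, then $H$ includes some $E_l+\delta I$. Letting $G$ omit all copies of that matrix gives $K_m\ge1/(h\delta)$ for every $\delta>0$.

For the converse we combine Auerbach's maximal determinant argument with peeling. Let $X$ be the union of the ellipsoids $\{S_j^{1/2}v:\|v\|\le1\}$. Choose $x_1,\dots,x_p\in X$ whose determinant has maximal modulus. By Cramer's rule, every $x\in X$ is a combination of the $x_i$ with coefficients of modulus at most 1. Let $L$ be a set of $p$ indices whose ellipsoids together contain all the $x_i$. For every $a$,
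$$|a^*x|^2\le p\sum_i|a^*x_i|^2\le p^2a^*T_La .$$
Maximizing over $x$ in the $j$th ellipsoid gives $S_j\preceq p^2T_L$.

Remove $L$ and repeat, obtaining $m$ disjoint layers. Let $H$ consist of any $h\le n-pm$ of the remaining indices. If $b$ members of $H$ lie outside $G$, then at least $b$ layers lie wholly inside $G$. Hence $T_{H\setminus G}\preceq p^2T_{G\setminus H}$, and so $T_H\preceq p^2T_G$. Thus $K_m\le p^2(n-m)/h$. □

**Proof of Theorem 2.** With $\log_+=\max(\log,0)$, define
$$F(M)=m\log|M|+\sum_{j=1}^n\log_+d_j(M)$$
for positive definite $M$. If $\lambda$ and $\Lambda$ are the smallest and largest eigenvalues of $M$, then (A.1) gives
$$F(M)\ge m\log(\Lambda/\lambda)+pm\log\lambda+n\log_+(\alpha/\lambda).$$
Since $n>pm$, the sum of the last two terms tends to $\infty$ as $\lambda\to0$ or $\lambda\to\infty$. The sublevel sets of $F$ are thus compact, and $F$ has a minimizer $M$. Write $d_j=d_j(M)$.

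Let $\mathcal U$ consist of those $u\in[0,1]^n$ with $u_j=1$ when $d_j>1$, and $u_j=0$ when $d_j<1$. The one-sided derivative of $F$ at $M$, in a Hermitian direction $D$, is
$$\max_{u\in\mathcal U}\ \operatorname{tr}\Big[M^{-1}DM^{-1}\Big(mM-\sum_j\frac{u_j}{d_j}S_j\Big)\Big].$$
This is non-negative for every $D$. As $u$ ranges over $\mathcal U$, the matrices in parentheses therefore form a compact convex set which cannot be strictly separated from 0. Hence, for some $u\in\mathcal U$,
$$mM=\sum_j\frac{u_j}{d_j}S_j. \tag{A.3}$$
Multiplying by $M^{-1}$ and taking traces gives $\sum_ju_j=pm$.

Put $Z_j=u_j(1-1/d_j)S_j$. This vanishes unless $d_j>1$, so that $Z_j\succeq0$. By (A.1),
$$S_j-Z_j=S_j/\max(1,d_j)\preceq M,$$
and by (A.3), $mM+\sum_jZ_j=\sum_ju_jS_j$. Thus (3) holds, and $U\le pm$. The value of $K_m$ follows from (4) and Theorem 1(i). □

**Proof of Theorem 3.** (i) The upper bound is (2). The weights $1-u_j$ lie in $[0,1]$, and by Theorem 2 their sum over $G$ is at least $n-m-U\ge k$. Hence $\sum_{j\in G}(1-u_j)a^*S_ja\ge Q_k(a)$, which gives the lower bound.

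Suppose that $V$ and $K$ exist, and consider the sample (A.2). Taking $a=e_l$, and letting $G$ omit the copies of $E_l+\delta I$, gives $V_{ll}\le Kn\delta$ for each $l$. For $a=e_1+\dots+e_p$ it follows that
$$a^*Va\le p\operatorname{tr}V\le p^2Kn\delta .$$
Now let $G$ omit $m$ copies of $\delta I$. Exactly $k$ such copies remain, and all other members have $a^*S_ja\ge1$. Thus $a^*Va\ge Q_{k+1}(a)\ge1$, a contradiction for small $\delta$.

(ii) Take $M=\kappa\bar S_G$. For $j\notin G$ take $u_j=1$ and $Z_j=S_j$. For $j\in G$ take $u_j=\kappa m/(n-m)<1$ and $Z_j=0$. Then (3) holds, so $U\le(1+\kappa)m$, and (4) gives the upper bound. For the optimal weights,
$$n\hat\Sigma_{LT}\succeq(n-U)\hat\Sigma_{LT}\succeq T_G-\sum_{j\in G}u_jS_j\succeq(n-m-\kappa U)\bar S_G,$$
and the lower bound follows. □

We turn to Theorem 4. Note that $r+1\ge p(\mu+1)$, and hence $r>p\mu$. With $\bar c=\max_{j\in A}c_j$, the function minimized in (6) is at least
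$$p\log\alpha+\Big(\frac{\#A}\mu-p\Big)\log\frac1{\bar c}+\frac1\mu\sum_{j\in A}\log\frac{\bar c}{c_j}.$$
This tends to $\infty$ as $\min_jc_j\to0$, so the minimum in (6) is attained.

The proof compares two changes in $\Psi$. Some member of any set of size $r+1$ can be deleted at a cost of at most $1/\mu$. On the other hand, inserting a matrix that is not sufficiently dominated gains more than $1/\mu$.

**Lemma 1.** *If $\#A=r+1$, there is an $i\in A$ with $\Psi(A\setminus\{i\})\ge\Psi(A)-1/\mu$.*

**Proof of Lemma 1.** The function
$$\frac{r+1}p\log|M|+\sum_{j\in A}\log d_j(M)$$
is unchanged when $M$ is multiplied by a positive scalar. When $ch_{\min}(M)=1$, it is at least $\frac{r+1}p\log ch_{\max}(M)+(r+1)\log\alpha$, by (A.1). It therefore has a minimizer, which satisfies Tyler's equation
$$\sum_{j\in A}S_j/d_j=\frac{r+1}pM,\qquad d_j=d_j(M).$$
Scale $M$ so that $\min_{j\in A}d_j=1$, and let $i$ attain this minimum. Replacing each $S_j$ by $M^{-1/2}S_jM^{-1/2}$, we may assume that $M=I$ and $d_j=\operatorname{tr}S_j$.

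The matrix $S_i$ is positive definite with trace 1, and $p\ge2$, so $S_i\prec I$ strictly. Hence
$$\sum_{j\in A\setminus\{i\}}S_j/d_j\succ\Big(\frac{r+1}p-1\Big)I\succeq\mu I. \tag{A.4}$$

Let $c$ attain $\Psi(A\setminus\{i\})$, and put $W=\sum_{j\in A\setminus\{i\}}c_jS_j$ and $\lambda=ch_{\min}(W)$. If $c_j<1$, the partial derivative in (6) with respect to $c_j$ vanishes, so that
$$\frac1{\mu c_j}=\operatorname{tr}(W^{-1}S_j)\le\frac{d_j}\lambda .$$
If $c_j=1$, then $c_j\ge1/d_j$. In both cases $c_j\ge\min(1,\lambda/\mu)/d_j$. By (A.4), $W\succ\min(\mu,\lambda)I$. Thus $\lambda>\min(\mu,\lambda)$, which forces $\lambda>\mu$.

Extending $c$ to $A$ by $c_i=1$, we obtain
$$\Psi(A)-\Psi(A\setminus\{i\})\le\log|I+W^{-1}S_i|\le\operatorname{tr}(W^{-1}S_i)\le1/\lambda<1/\mu .\qquad\square$$

**Lemma 2.** *Let $\#R=r$ and $j\notin R$. Let $B\subset R$ have $k<m$ members, and put $t=m-k$. If $tS_j\not\preceq T_{R\setminus B}$, then*
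$$\Psi(R\cup\{j\})\ge\Psi(R)+1/\mu+\eta .$$

**Proof of Lemma 2.** Choose $a$ with $a^*S_ja=1$ and $a^*T_{R\setminus B}\,a<t$. Let $c$ attain $\Psi(R\cup\{j\})$, and let $W$ be the corresponding weighted sum. Put
$$b=\sum_{l\in B}c_l\,a^*S_la,\qquad x=\sum_{l\in R\setminus B}c_l\,a^*S_la,\qquad y=c_j,\qquad\gamma=\frac t{t+y}.$$
Since $x<t$, we have $x\le\gamma(x+y)$.

Define weights on $R$ by $c_l'=\gamma c_l$ for $l\in B$, and $c_l'=c_l$ otherwise. Their weighted sum $W'$ satisfies $W'\preceq W$ and
$$a^*W'a=\gamma b+x\le\gamma(b+x+y)=\gamma\,a^*Wa .$$
Thus all eigenvalues of $W^{-1}W'$ are at most 1, and one is at most $\gamma$. Hence $|W'|\le\gamma|W|$. Substituting $c'$ in (6) gives
$$\Psi(R)\le\Psi(R\cup\{j\})+\Big(1-\frac k\mu\Big)\log\gamma+\frac1\mu\log y .$$
As $\mu-k=t+\frac12$, this says that
$$\mu\big[\Psi(R\cup\{j\})-\Psi(R)\big]\ge\big(t+\tfrac12\big)\log(1+y/t)-\log y .$$
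The right side decreases on $0<y\le1$, because $y(t+\frac12)\le t+y$ there. With $z=1/(2t+1)\ge1/(2\mu)$, its value at $y=1$ is
$$\frac1{2z}\log\frac{1+z}{1-z}\ge1+\frac{z^2}3\ge1+\frac1{12\mu^2}.$$
Division by $\mu$ completes the proof. □

**Proof of Theorem 4.** Suppose that the hypothesis of Lemma 2 held for some $j$ and $B$. Lemma 1, applied to $R\cup\{j\}$, would then give an $i$ with
$$\Psi\big((R\cup\{j\})\setminus\{i\}\big)\ge\Psi(R)+\eta .$$
Necessarily $i\ne j$, so this is an exchange of the excluded kind. We conclude that
$$(m-\#B)S_j\preceq T_{R\setminus B}\qquad\text{for all }j\notin R\text{ and all }B\subset R\text{ with }\#B<m. \tag{A.5}$$

Now let $\#B'=m$ and $B=B'\cap R$. If $B=B'$, then clearly $T_{B'}\preceq T_R$. Otherwise, average (A.5) over the $m-\#B$ indices $j\in B'\setminus R$, to get $T_{B'\setminus R}\preceq T_{R\setminus B}$. Adding $T_B$ to both sides gives $T_{B'}\preceq T_R$. Thus $R$ is dominating.

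The complement $H$ of $R$ therefore satisfies $T_H\preceq T_G$, which is the upper bound on $K_m$. The lower bound is Theorem 1(i). □

**Proof of Corollary 1.** The first assertion is trivial if $n=pm$, and the second if $n=r$. Otherwise apply Theorems 2 and 4 to the matrices $S_j+\delta I$, increasing the $u_j$ if necessary so that they sum to $pm$. Let $\delta\to0$ along a sequence on which $u$ converges, for the first assertion, or on which $R$ is constant, for the second. □

**Proof of Proposition 2.** Put $x_l=e_l$ for $l=1,\dots,p$, and $x_0=-\sum_le_l$. Take $m$ copies of each $x_lx_l^*$, $l=0,\dots,p$, and complete the sample with zero matrices. Suppose that a dominating set $R$ omits $f_l$ copies of $x_lx_l^*$. Let $f=f_i$ be the largest of these numbers and $N$ their sum, so that $\#R\ge(p+1)m-N$.

Choose $a$ with $a^*x_l=1$ for all $l\ne i$; then $a^*x_i=-p$. Applying (5) in the direction $a$, to the $m$ copies of $x_ix_i^*$, gives
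$$p^2m\le p^2(m-f)+pm-(N-f),$$
that is, $N\le pm-(p^2-1)f$.

Write $m=(p+1)s+t$. If $f\le s$, then $N\le(p+1)s=m-t$. If $f\ge s+1$, then
$$N\le pm-(p^2-1)(s+1)=m-(p-1)(p+1-t)\le m-(p-1).$$
In both cases $\#R\ge pm+\min(t,p-1)$.

Each of the finitely many smaller sets violates (5) strictly in some direction. It continues to do so when a sufficiently small $\delta I$ is added to every member, and the sample is then positive definite. □

**Proof of Proposition 3.** Let $\psi$ be the value of (6) for $r$ copies of $\Sigma$. Monotonicity of the determinant gives $\psi\le\Psi(R)\le\psi+p\log\chi$ whenever $\#R=r$. Each accepted exchange increases the true value of $\Psi$ by at least $\eta/4$, so there are at most $(4p/\eta)\log\chi=48p\mu^3\log\chi$ exchanges. On termination every exchange increases $\Psi$ by less than $3\eta/4$, and Theorem 4 applies. □

**Proof of Theorem 5.** The selected set $H$ is disjoint from a dominating set, so $K_m\le(n-m)/h\le2(n-m)/(n-r)$.

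For the breakdown point we follow the proof of Theorem 5 of Lind et al. (2013). Let $q<(n-r)/2$ members of a fixed positive definite sample be replaced by arbitrary positive semidefinite matrices. A dominating set of size $r$ still exists, by Corollary 1. Since $q<h$, every subsample of size $h$ contains an original member. The smallest eigenvalue of the estimate is therefore at least $\alpha/h$, where $\alpha$ refers to the original sample.

At least $n-r-q\ge h$ original members survive the first stage. The determinant of the estimate is thus at most the largest value of $|\bar S_H|$, $\#H=h$, in the original sample. These two bounds also bound its largest eigenvalue, uniformly in the replacements. □
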